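# Minimax linear estimation with block circulant uncertainty and noncirculant model and noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear estimation of a vector with bounded weighted norm when the model matrix has a block circulant (BC) perturbation with $N$ norm-bounded blocks. Beck, Eldar, and Ben-Tal showed that the linear estimator of least worst-case mean-squared error (MSE) solves a semidefinite program (SDP), provided that the nominal matrix, the noise covariance, and the weighting are all BC. We drop the first two assumptions and keep the third. The SDP that we analyze returns their estimator for BC data, and otherwise comes within a guaranteed factor of the linear minimax MSE. For scalar blocks the factor is $1+N^{1/3}$, and it is $3$ if the uncertain diagonals are consecutive and share one bound. The general matrix cube theorems give a factor proportional to the number of uncertain diagonals. For $n\times m$ blocks our two factors are $1+(mn)^{4/3}N^{1/3}$ and $1+2mn$. For scalar blocks we also show that the ratio of the SDP value to the minimax value can exceed $N^{1/3}/2$ for infinitely many $N$, and that computing the minimax value is NP-hard.

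**Key words.** minimax estimation, block circulant uncertainty, Toeplitz uncertainty, semidefinite programming, matrix cube

**AMS subject classifications.** 90C22, 62C20, 15B05

## 1. Introduction

In deconvolution, the error in the model matrix often comes from an imprecisely known kernel and is therefore shift invariant. The rest of the problem usually is not. The field of view is finite, samples are missing, and the noise level varies from place to place. We therefore consider the model

$$y=(A+H\Delta)x+w,\qquad x^*Tx\le L^2,$$

where $A\in\mathbb C^{q\times mN}$ and $H\in\mathbb C^{q\times nN}$ are known, $T\succ0$, $L>0$, and $w$ has zero mean and covariance $C\succ0$. The matrix $H$ may, for instance, select the recorded samples. The unknown perturbation $\Delta$ is *block circulant* (BC) and belongs to

$$\mathcal U=\Big\{\sum_{k=0}^{N-1}P^k\otimes\Delta_k:\ \Delta_k\in\mathbb C^{n\times m},\ \|\Delta_k\|\le\rho_k\Big\}.$$

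Here $P$ is the $N\times N$ cyclic shift, $(Pv)_i=v_{i+1}$, and $\|\cdot\|$ is the Frobenius norm. Writing $\|\cdot\|_2$ for the spectral norm, the worst-case *mean-squared error* (MSE) of the estimator $\hat x=Gy$ is

$$\Gamma(G)=\operatorname{Tr}(GCG^*)+L^2\beta(G),\qquad \beta(G)=\max_{\Delta\in\mathcal U}\big\|(I-GA-GH\Delta)T^{-1/2}\big\|_2^2 .$$

Our problem is

$$\mathrm{Opt}=\min_G\Gamma(G).\tag{1.1}$$

Throughout, optimality refers to linear estimators.

Eldar, Ben-Tal, and Nemirovski [7] solved the unstructured version of (1.1) by semidefinite programming (SDP). Beck, Eldar, and Ben-Tal [1, Theorem 3.2] gave an exact SDP for (1.1) when $H=I$ and $A$, $C$, $T$ are all BC. Their argument shows that the optimal $G$ is BC and then separates the frequencies. It does not apply if $A$ or $C$ loses this structure. In their deblurring experiment, a block Toeplitz matrix is replaced by a BC approximation.

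For general data, the standard tool is the matrix cube relaxation of Ben-Tal and Nemirovski [4], extended to complex perturbations in [5]. It was developed for robust matrix norms in [10] and for robust linear estimation in [2]. The guarantee on the norm grows like the square root of the rank of the perturbing matrices. A dilation theorem of Passer, Shalit, and Solel [13], combined with [9], gives instead the square root of the number of parameters. For scalar blocks, these results yield MSE factors of order $N$ and $|K|$, respectively, where

$$K=\{k:\rho_k>0\}.$$

We know of no better published guarantee for (1.1) with arbitrary $A$ and $C$.

We show that the circulant structure of the *uncertainty* gives much more. Assume $K\neq\emptyset$, and put

$$\rho=\sum_k\rho_k,\qquad s=\frac{\rho^2}{\sum_k\rho_k^2},\qquad D=|K-K|,$$

with differences taken modulo $N$. When the positive radii are equal, $s=|K|$. For scalar blocks, circulant $T$, and arbitrary $A$, $H$, $C$, our main result (Theorem 3.1) gives the factor

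$$1+\min\{D/s,\ \sqrt s\}\ \le\ 1+N^{1/3}.$$

This is less than $3$ for a band of equal radii, whatever its width. The theorem also covers matrix blocks, at a cost polynomial in the block size. In the setting of [1] its factor is exactly $1$, so it contains [1, Theorem 3.2].

The SDP is built from standard scalings [4, 12], and for scalar blocks it is essentially the matrix cube relaxation. Our contribution is its analysis.

Section 2 recalls the BC case and proves two inequalities for shifts. Section 3 derives the SDP and proves the main theorem. Section 4 treats banded Toeplitz and real perturbations. Section 5 shows that the exponent $1/3$ is exact for this SDP and that (1.1) is NP-hard. Section 6 applies the results to image deblurring.

**Notation.** The standard basis vectors are $e_0,e_1,\dots$, and $\omega=e^{-2\pi i/N}$. For vectors, $\|\cdot\|$ is the Euclidean norm. The pseudoinverse of $X$ is $X^\dagger$. If $\Xi$ consists of $N\times N$ blocks of size $n\times n$, then $\operatorname{Tr}_n\Xi$ is the $N\times N$ matrix of their traces. Unspecified sums over $k$ and $l$ run over $K$, and sums over $j$ run over $0,\dots,N-1$.

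## 2. BC matrices and two inequalities for shifts

The Fourier components of a BC matrix $X=\sum_{k=0}^{N-1}P^k\otimes X_k$ are $F_j(X)=\sum_{k=0}^{N-1}\omega^{jk}X_k$. The unitary discrete Fourier transform takes every such $X$ to the block diagonal matrix with blocks $F_j(X)$. We use the result of [1] in the following form.

**Theorem 2.1** ([1, Theorems 3.1 and 3.2]). *Let $H=I$, and let $A$, $C$, $T$ be BC. Then (1.1) has a unique solution, and it is BC. A BC matrix $G$ satisfies $\beta(G)\le\tau$ if and only if there are $\lambda_j\ge0$ such that*

$$\begin{pmatrix}\tau F_j(T)-\lambda_jI&F_j(I-GA)^*&0\\ F_j(I-GA)&I&-\rho F_j(G)\\ 0&-\rho F_j(G)^*&\lambda_jI\end{pmatrix}\succeq0,\qquad 0\le j\le N-1.\tag{2.1}$$

The objective printed in [1] multiplies $\tau$ by $NL^2$. For the constraint $x^*Tx\le L^2$ the coefficient is $L^2$, which is what we use.

When $G$ is not BC, the frequencies interact. The next two lemmas control this interaction using only $N$ members of the uncertainty set. Let $U$ be unitary with $U^N=I$, and define

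$$Z_j=\sum_k\rho_k\omega^{jk}U^k.$$

Let $B_1,\dots,B_\nu$ be matrices of a common size such that

$$\|B_\alpha Z_j\|_2\le1\quad\text{for all }\alpha\text{ and }j.\tag{2.2}$$

We call positive definite matrices $\Theta_k$, $k\in K$, a *$\gamma$-scaling* if

$$\sum_k\rho_k\Theta_k\preceq I,\qquad \sum_k\rho_k(B_\alpha U^k)^*\Theta_k^{-1}(B_\alpha U^k)\preceq\gamma I\quad\text{for every }\alpha.\tag{2.3}$$

The first lemma is effective when $K$ has few differences. Its proof uses the classical construction of a de la Vallée Poussin kernel.

**Lemma 2.1.** *Under (2.2), there is a $(D/s)$-scaling.*

*Proof.* Put $\Phi_j=\sum_{l\in K-K}\omega^{jl}U^l$. Then

$$Z_j\Phi_j=\sum_{h=0}^{N-1}c_h\omega^{jh}U^h,\qquad c_h=\sum_{k:\ h-k\in K-K}\rho_k .$$

In particular, $c_h=\rho$ for $h\in K$. For any vector $x$, two applications of Parseval's identity give

$$\rho^2\sum_k\|B_\alpha U^kx\|^2\le\frac1N\sum_j\|B_\alpha Z_j\Phi_jx\|^2\le\frac1N\sum_j\|\Phi_jx\|^2=D\|x\|^2 .$$

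Hence $\Theta_k=s\rho_k\rho^{-2}I$ satisfies (2.3) with $\gamma=D/s$. ∎

The second lemma is effective when $s$ is small.

**Lemma 2.2.** *Under (2.2), there is a $\gamma$-scaling for every $\gamma>\sqrt{\nu s}$.*

*Proof.* Let $V_\alpha$ be the block column with entries $\rho_kB_\alpha U^k$, $k\in K$, and consider

$$\min_{t,\,Y_k}\Big\{t:\ \operatorname{diag}(Y_k)\succeq V_\alpha V_\alpha^*\ \text{ for all }\alpha,\quad \sum_kY_k\preceq tI\Big\}.\tag{2.4}$$

This SDP is strictly feasible and bounded below. Put $W^\alpha_{kl}=B_\alpha U^{k-l}B_\alpha^*$. By conic duality [3], the value of (2.4) is the maximum of

$$\sum_{\alpha,k,l}\rho_k\rho_l\operatorname{Tr}(W^\alpha_{kl}X^\alpha_{lk})\tag{2.5}$$

over matrices $Q$ of trace one and block matrices $X^\alpha\succeq0$ with $\sum_\alpha X^\alpha_{kk}=Q$ for every $k$.

We show that (2.5) is at most $\sqrt{\nu s}$. By mixing with a feasible point whose $X^\alpha$ are multiples of the identity, and by continuity, we may assume $Q\succ0$. Define

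$$O^\alpha_{lk}=Q^{-1/2}X^\alpha_{lk}Q^{-1/2},\qquad |Y|_Q=\|Q^{1/4}YQ^{1/4}\|.$$

By the Cauchy–Schwarz inequality, (2.5) is at most

$$\Big(\sum_{\alpha,k,l}\rho_k\rho_l|O^\alpha_{lk}|_Q^2\Big)^{1/2}\Big(\sum_{\alpha,k,l}\rho_k\rho_l|W^\alpha_{kl}|_Q^2\Big)^{1/2}.\tag{2.6}$$

Consider the first factor. The block matrices $O^\alpha$ are positive semidefinite, and $\sum_\alpha O^\alpha_{kk}=I$. Thus $O^\alpha_{kk}\preceq I$, and a Schur complement gives $O^\alpha_{lk}(O^\alpha_{lk})^*\preceq O^\alpha_{ll}$. Every square matrix $O$ satisfies

$$|O|_Q^2=\operatorname{Tr}(Q^{1/2}OQ^{1/2}O^*)\le\tfrac12\operatorname{Tr}\big(Q(OO^*+O^*O)\big).$$

Therefore

$$\sum_\alpha|O^\alpha_{lk}|_Q^2\le\tfrac12\sum_\alpha\operatorname{Tr}\big(Q(O^\alpha_{ll}+O^\alpha_{kk})\big)=1,$$

and the first factor in (2.6) is at most $\rho$.

For the second factor, fix $\alpha$ and omit it from the notation. Write $U=\sum_j\omega^{-j}\Pi_j$, where the $\Pi_j$ are the spectral projections of $U$. Then $W_{kl}^*=\sum_j\omega^{j(k-l)}B\Pi_jB^*$, so

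$$\begin{aligned}\sum_{k,l}\rho_k\rho_l|W_{kl}|_Q^2&=\sum_j\operatorname{Tr}\big(BZ_jZ_j^*B^*\cdot Q^{1/2}B\Pi_jB^*Q^{1/2}\big)\\&\le\sum_j\operatorname{Tr}(QB\Pi_jB^*)=\operatorname{Tr}(QBB^*).\end{aligned}$$

The inequality uses $BZ_jZ_j^*B^*\preceq I$ and $B\Pi_jB^*\succeq0$. Averaging the former relation over $j$ gives $BB^*\preceq s\rho^{-2}I$. The second factor in (2.6) is thus at most $\sqrt{\nu s}/\rho$, which proves the bound on (2.5).

For $\gamma>\sqrt{\nu s}$, problem (2.4) consequently has a feasible point with $t=\gamma$ and all $Y_k\succ0$. Its first constraint is equivalent to $V_\alpha^*\operatorname{diag}(Y_k)^{-1}V_\alpha\preceq I$. Hence $\Theta_k=Y_k/(\gamma\rho_k)$ satisfies (2.3). ∎

## 3. An estimator for arbitrary $A$ and $C$

In section 3.1 we construct an SDP that bounds the worst-case MSE from above. In section 3.2 we compare its value with Opt.

### 3.1. SDP formulation

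Let $E_\alpha$, $1\le\alpha\le mn$, be the $n\times m$ matrices with one entry equal to $1$ and all other entries zero. Comparing blocks shows that

$$\sum_\alpha(I\otimes E_\alpha)^*\,\Xi\,(I\otimes E_\alpha)=(\operatorname{Tr}_n\Xi)\otimes I_m.\tag{3.1}$$

Let $\Lambda\succeq0$ be $N\times N$, let $\Xi\succeq0$ be $nN\times nN$, and let $X\in\mathbb C^{n\times m}$ satisfy $\|X\|\le1$. Then

$$(I\otimes X)^*(\Lambda\otimes I_n+\Xi)(I\otimes X)\preceq(\Lambda+\operatorname{Tr}_n\Xi)\otimes I_m.\tag{3.2}$$

For the $\Lambda$ term, this follows from $X^*X\preceq I$. For the $\Xi$ term, expand $X$ in the basis $E_\alpha$, apply the Cauchy–Schwarz inequality to $\|\Xi^{1/2}(I\otimes X)v\|$, and use (3.1).

We introduce one such pair $\Lambda_k,\Xi_k\succeq0$ for each $k\in K$, and abbreviate $\Psi_k=\Lambda_k+\operatorname{Tr}_n\Xi_k$. Our program is

$$\mathrm{Val}=\min_{G,\tau,\Lambda_k,\Xi_k,\Omega_k}\ \operatorname{Tr}(GCG^*)+L^2\tau\tag{3.3}$$

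subject to

$$\begin{pmatrix}\tau T-\sum_k\rho_k\big((P^k)^*\Psi_kP^k\big)\otimes I_m&(I-GA)^*\\ I-GA&I-\sum_k\rho_k\Omega_k\end{pmatrix}\succeq0,\tag{3.4}$$

$$\begin{pmatrix}\Lambda_k\otimes I_n+\Xi_k&(GH)^*\\ GH&\Omega_k\end{pmatrix}\succeq0,\qquad\Lambda_k\succeq0,\quad\Xi_k\succeq0,\qquad k\in K.\tag{3.5}$$

A Schur complement turns the quadratic term into a linear matrix inequality, so this is an SDP of polynomial size. It is feasible with $G=0$, and its sublevel sets are compact. The minimum is therefore attained.

**Lemma 3.1.** *Constraints (3.4) and (3.5) imply $\beta(G)\le\tau$.*

*Proof.* Write $\Delta\in\mathcal U$ as $\sum_k\rho_kP^k\otimes X_k$ with $\|X_k\|\le1$. By (3.5) and (3.2), all vectors $u,x$ satisfy

$$2|u^*GH(P^k\otimes X_k)x|\le u^*\Omega_ku+x^*\big(((P^k)^*\Psi_kP^k)\otimes I_m\big)x.$$

Multiply by $\rho_k$, sum over $k$, and add the bound on $2|u^*(I-GA)x|$ given by (3.4). The result is

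$$2|u^*(I-GA-GH\Delta)x|\le\|u\|^2+\tau x^*Tx.$$

Taking $u=(I-GA-GH\Delta)x$ gives $\|u\|^2\le\tau x^*Tx$. ∎

### 3.2. Quality of the estimator

Set $\nu=n$ if $T$ has the form $T_0\otimes I_m$, as it does when $T=I$. Otherwise set $\nu=mn$.

**Theorem 3.1** (main result). *Let $A$, $H$, and $C\succ0$ be arbitrary, and let $T\succ0$ be BC. Let $\hat G$ be optimal in (3.3)–(3.5), and put*

$$\kappa=\min\{D/s,\ \sqrt{\nu s}\}.$$

*Then*

$$\mathrm{Opt}\le\Gamma(\hat G)\le\mathrm{Val}\le(1+\nu\kappa)\,\mathrm{Opt}.\tag{3.6}$$

*If, in addition, $H=I$ and $A$, $C$ are BC, then $\mathrm{Val}=\mathrm{Opt}$ and $\hat G$ is the minimax MSE matrix.*

*Proof.* The first two inequalities follow from the definition of Opt and Lemma 3.1. To prove the third, fix any $G$, any $t>\beta(G)$, and any $\gamma>\kappa$. We extend $G$ to a feasible point with $\tau=(1+\nu\gamma)t$.

We first separate the nominal bias from the perturbation. Put

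$$M=I-GA,\qquad R=tI-MT^{-1}M^*\succ0.$$

For $\Delta\in\mathcal U$ and both signs, we have $(M\pm GH\Delta)T^{-1}(M\pm GH\Delta)^*\preceq tI$. Averaging the two inequalities gives

$$\|R^{-1/2}GH\Delta T^{-1/2}\|_2\le1.\tag{3.7}$$

Let $U=P\otimes I_m$, which commutes with $T$, and define

$$B_\alpha=R^{-1/2}GH(I\otimes E_\alpha)T^{-1/2},\qquad1\le\alpha\le mn.$$

Applying (3.7) to $\Delta=\sum_kz_kP^k\otimes E_\alpha$ yields

$$\Big\|B_\alpha\sum_kz_kU^k\Big\|_2\le1\quad\text{whenever }|z_k|\le\rho_k.\tag{3.8}$$

In particular, (2.2) holds.

Suppose first that $\nu=mn$. Lemmas 2.1 and 2.2 provide a $\gamma$-scaling $\Theta_k$. Set

$$\Omega_k=t^{-1}R^{1/2}\Theta_kR^{1/2},\qquad\Xi_k=(GH)^*\Omega_k^{-1}GH,\qquad\Lambda_k=0.$$

These matrices satisfy (3.5). The first inequality in (2.3) gives

$$I-\sum_k\rho_k\Omega_k\succeq I-t^{-1}R=t^{-1}MT^{-1}M^*.$$

The second, together with (3.1), gives

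$$\begin{aligned}\sum_k\rho_k\big((P^k)^*\Psi_kP^k\big)\otimes I_m&=t\,T^{1/2}\Big(\sum_{\alpha,k}\rho_k(B_\alpha U^k)^*\Theta_k^{-1}B_\alpha U^k\Big)T^{1/2}\\&\preceq t\nu\gamma\,T.\end{aligned}\tag{3.9}$$

If $T=T_0\otimes I_m$, use instead $U=P$ and the $n$ matrices $B_a=R^{-1/2}GH(I\otimes e_a)T_0^{-1/2}$. They satisfy (3.8), by (3.7) with $\Delta=\sum_kz_kP^k\otimes e_ae_0^*$. Since $\operatorname{Tr}_n\Xi=\sum_a(I\otimes e_a)^*\Xi(I\otimes e_a)$, the same construction gives $\sum_k\rho_k(P^k)^*\Psi_kP^k\preceq tn\gamma T_0$. This is the bound (3.9) with $\nu=n$.

In either case, with $\tau=(1+\nu\gamma)t$, the matrix in (3.4) dominates

$$\begin{pmatrix}tT&M^*\\ M&t^{-1}MT^{-1}M^*\end{pmatrix}\succeq0.$$

Letting $t\downarrow\beta(G)$ and $\gamma\downarrow\kappa$, we obtain

$$\mathrm{Val}\le\operatorname{Tr}(GCG^*)+(1+\nu\kappa)L^2\beta(G)\le(1+\nu\kappa)\Gamma(G).$$

Minimizing over $G$ proves (3.6).

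It remains to treat BC data. Let $G$ be the solution in Theorem 2.1, take $\tau=\beta(G)$, and let $\Lambda$ be the circulant matrix with $F_j(\Lambda)=\lambda_j$. After the inverse Fourier transform, (2.1) reads

$$\begin{pmatrix}\tau T-\Lambda\otimes I_m&(I-GA)^*&0\\ I-GA&I&-\rho G\\0&-\rho G^*&\Lambda\otimes I_n\end{pmatrix}\succeq0.\tag{3.10}$$

Choose $\Lambda_k=\Lambda/\rho$, $\Xi_k=0$, and $\Omega_k=\rho G(\Lambda^\dagger\otimes I_n)G^*$. By (3.10), the range of $G^*$ lies in that of $\Lambda\otimes I_n$, so (3.5) holds. Since $\Lambda$ commutes with $P$, the matrix in (3.4) is the generalized Schur complement of the last block of (3.10). Thus $\mathrm{Val}\le\Gamma(G)=\mathrm{Opt}$. ∎

**Corollary 3.1.** *For arbitrary $A$, $H$, $C\succ0$ and BC $T\succ0$,*

$$\Gamma(\hat G)\le\mathrm{Val}\le(1+\nu^{4/3}N^{1/3})\,\mathrm{Opt}.$$

*If $K$ consists of cyclically consecutive indices with equal radii, the factor can be replaced by $1+2\nu$.*

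*Proof.* We have $\kappa^3\le(D/s)\,\nu s\le\nu N$. In the second case, $s=|K|$ and $D\le2|K|-1$, so $\kappa<2$. ∎

*Remark 3.1.* The bounds (3.6) also hold for multilevel circulant structure. Replace $\mathbb Z_N$ by a finite abelian group of order $N$, $P^k$ by translation by $k$, and $k\mapsto\omega^{jk}$ by the $j$th character. The proofs use only the orthogonality of characters and the joint spectral decomposition of the translations.

## 4. Toeplitz and real perturbations

This section adapts the bounds (3.6) to two other uncertainty sets. In each case, $\Gamma$ and Opt refer to the set under discussion.

### 4.1. Banded block Toeplitz perturbations with $T=I$

Let $S_k$ be the $N\times N$ matrix with ones in positions $(i,i+k)$, without wraparound, and zeros elsewhere. For $1\le b<N$ and $r>0$, consider

$$\Delta=\sum_{|k|\le b}S_k\otimes\Delta_k,\qquad\|\Delta_k\|\le r.\tag{4.1}$$

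**Theorem 4.1.** *Let $T=I$, and let $A$, $H$, $C\succ0$ be arbitrary. In (3.3)–(3.5), take $K=\{-b,\dots,b\}$ and $\rho_k=r$, and replace $P^k$ by $S_k$. Then, for the uncertainty (4.1),*

$$\Gamma(\hat G)\le\mathrm{Val}\le(1+6n)\,\mathrm{Opt}.$$

*Proof.* Lemma 3.1 and (3.7) hold with unchanged proofs. The matrices $B_a=R^{-1/2}GH(I\otimes e_a)$ therefore satisfy

$$\Big\|B_a\sum_kz_kS_k\Big\|_2\le1\quad\text{whenever }|z_k|\le r.\tag{4.2}$$

It suffices to establish (2.3) with $S_k$ in place of $U^k$ and $\gamma=6$. The construction of a feasible point in Theorem 3.1 then applies.

Let $\tilde P$ be the cyclic shift on the $N+2b$ indices $-b,\dots,N+b-1$. Let $J$ embed $\mathbb C^N$ as the coordinates $0,\dots,N-1$, so that $S_k=J^*\tilde P^kJ$ for $|k|\le b$.

Fix $|z_k|\le r$, and set $z_k=0$ for $|k|>b$. The $(i,i')$ entry of $J^*\sum_kz_k\tilde P^k$ is $z_{i'-i}$. The columns of this matrix fall into three groups:

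- the first $b$ are the first $b$ columns of $\sum_kz_{k-b}S_k$;
- the middle $N$ form $\sum_kz_kS_k$;
- the last $b$ are the last $b$ columns of $\sum_kz_{k+b}S_k$.

Applying (4.2) to each group gives $\|B_aJ^*\sum_kz_k\tilde P^k\|_2\le\sqrt3$.

Lemma 2.1 now applies to $B_aJ^*/\sqrt3$ and $U=\tilde P$, with $D/s\le(4b+1)/(2b+1)<2$. Multiplying the second inequality in (2.3) by $J^*$ on the left and $J$ on the right gives the required bound with $\gamma=6$. ∎

### 4.2. Real perturbations

For real data it is natural to allow only real perturbations. This can lower the minimax value, so a separate comparison is needed.

**Theorem 4.2.** *Let $A$, $H$, $C\succ0$, and $T\succ0$ be real, with $T$ BC. Restrict $x$, $G$, and the $\Delta_k$ in (1.1) to be real. Then (3.3)–(3.5) has a real optimal solution, and*

$$\Gamma(\hat G)\le\mathrm{Val}\le\Big(1+\frac{\pi^2}{4}\nu\kappa\Big)\mathrm{Opt}.$$

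*Proof.* Averaging an optimal solution with its complex conjugate gives a real one, to which Lemma 3.1 applies.

For real $G$, the proof of Theorem 3.1 gives (3.8) for real $z_k$. The identity

$$e^{i\theta}=\frac14\int_0^{2\pi}e^{i\phi}\operatorname{sgn}\cos(\theta-\phi)\,d\phi$$

expresses $Z_j$ as an integral of matrices $\sum_k\pm\rho_kU^k$ against a measure of total variation $\pi/2$. Hence $(2/\pi)B_\alpha$ satisfies (2.2). The matrices $B_\alpha$ thus have a $\gamma$-scaling for every $\gamma>\pi^2\kappa/4$, and the rest of the proof is unchanged. ∎

## 5. Limits of the approximation

Both results of this section embed a norm maximization problem in (1.1). Throughout, $m=n$, $H=T=I$, and $L=1$. For a matrix $B$ with $nN$ columns, let

$$\mu(B)=\max_{\Delta\in\mathcal U}\|B\Delta\|_2 .$$

**Lemma 5.1.** *Suppose that $B_0$ stacked on $B_1$ is square and invertible. For $0<\varepsilon\le1$, put*

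$$B=\begin{pmatrix}\varepsilon B_0\\ \varepsilon^2B_1\end{pmatrix},\qquad A=B^{-1},\qquad C=\varepsilon^2I.$$

*Then $\mathrm{Opt}=\varepsilon^2\big(\mu(B_0)^2+O(\varepsilon)\big)$. The implied constant is bounded by a polynomial in $\rho$, $\|B_0\|$, and $\|B_1\|$.*

*Proof.* The choice $G=B$ gives $\mathrm{Opt}\le\mu(B)^2+\varepsilon^2\|B\|^2$.

For any $G$, the symmetry of $\mathcal U$ shows that $\|I-GA\|_2$ and $\mu(G)$ are both at most $\sqrt{\beta(G)}$. Since $B\Delta=(I-GA)B\Delta+G\Delta$, we get $\mu(B)\le\sqrt{\beta(G)}\,(1+\mu(B))$. Hence $\mathrm{Opt}\ge\mu(B)^2/(1+\mu(B))^2$.

The claim now follows from $0\le\mu(B)-\varepsilon\mu(B_0)\le\varepsilon^2\rho\|B_1\|$ and $\mu(B_0)\le\rho\|B_0\|$. ∎

### 5.1. The exponent $1/3$ is exact

The next construction combines a difference set with the clock and shift unitaries. These unitaries are a familiar source of gaps between norms and completely bounded norms; see [11] for a related problem.

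**Theorem 5.1.** *For infinitely many $N$, there is an instance with $m=n=1$, $H=T=I$, and white noise for which*

$$\mathrm{Val}>\tfrac12N^{1/3}\,\mathrm{Opt}.$$

*Proof.* Let $d-1$ be a prime power, and put $\ell=d^2-d+1$. By Singer's theorem [14], there are $k_0,\dots,k_{d-1}\in\{0,\dots,\ell-1\}$ whose differences $k_a-k_{a'}$, $a\ne a'$, are nonzero and distinct modulo $\ell$. Take $N=\ell d<d^3$, and unit radii on

$$K=\{k_a+\ell b:\ 0\le a,b<d\}.$$

With $\zeta=e^{2\pi i/d}$, define the unit vectors

$$x_t=d^{-1/2}\sum_{b=0}^{d-1}\zeta^{-bt}P^{\ell b}e_0,\qquad0\le t<d.$$

Then $P^\ell x_t=\zeta^tx_t$. The vectors $P^hx_t$ and $P^{h'}x_{t'}$ are orthogonal if $t\ne t'$, since they lie in different eigenspaces of $P^\ell$. They are also orthogonal if $h\not\equiv h'\pmod\ell$, since their supports are disjoint.

Reading $a+t$ modulo $d$, set

$$B_0=\sum_{a,t=0}^{d-1}e_{a+t}(P^{k_a}x_t)^*\in\mathbb C^{d\times N}.$$

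Since $B_0B_0^*=dI$, we can choose $B_1$ and form the instance of Lemma 5.1. We keep $d$ fixed and let $\varepsilon\to0$.

We first bound Opt from above. For $\Delta=\sum_kz_kP^k\in\mathcal U$, put $\delta_{at}=\sum_bz_{k_a+\ell b}\,\zeta^{bt}$. Parseval's identity gives $\sum_{a,t}|\delta_{at}|^2\le d^3$. For a unit vector $u\in\mathbb C^d$,

$$\Delta^*B_0^*u=\sum_{t,a,a'}u_{a+t}\,\overline{\delta_{a't}}\,P^{k_a-k_{a'}}x_t .$$

By the difference property,

$$\|\Delta^*B_0^*u\|^2=\sum_t\Big(\Big|\sum_au_{a+t}\overline{\delta_{at}}\Big|^2+\sum_{a\ne a'}|u_{a+t}|^2|\delta_{a't}|^2\Big)\le2\sum_{a,t}|\delta_{at}|^2 .$$

Thus $\mu(B_0)^2\le2d^3$, and $\mathrm{Opt}\le\varepsilon^2(2d^3+O(\varepsilon))$.

We next bound Val from below. Let $J$ have columns $x_0,\dots,x_{d-1}$. Since $B_0P^{k_a+\ell b}x_t=\zeta^{bt}e_{a+t}$, the matrix $V_k=B_0P^kJ$ is unitary for every $k\in K$.

Take an optimal point of the SDP. Theorem 3.1 gives $\tau=O(\varepsilon^2)$, so $\|I-GA\|_2=O(\varepsilon)$ by Lemma 3.1. For small $\varepsilon$ we can therefore define $Y=(I_d\ \ 0)(GA)^{-1}$. It satisfies

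$$YG=\varepsilon B_0,\qquad\|Y\|=\sqrt d\,(1+O(\varepsilon)).$$

By (3.5), $G=\Omega_k^{1/2}O_k\Psi_k^{1/2}$ for some $O_k$ with $\|O_k\|_2\le1$. The diagonal blocks of (3.4) give $\sum_k\Omega_k\preceq I$ and $\sum_k(P^k)^*\Psi_kP^k\preceq\tau I$. Hence

$$\varepsilon d^3=\sum_k\operatorname{Tr}(V_k^*YGP^kJ)\le\sum_k\|Y\Omega_k^{1/2}\|\,\|\Psi_k^{1/2}P^kJ\|\le\sqrt\tau\,\|Y\|\,\|J\|.$$

As $\|J\|=\sqrt d$, we obtain $\mathrm{Val}\ge\tau\ge\varepsilon^2d^4(1-O(\varepsilon))$. Consequently,

$$\liminf_{\varepsilon\to0}\frac{\mathrm{Val}}{\mathrm{Opt}}\ge\frac d2>\frac{N^{1/3}}2.\qquad∎$$

For these $N$, the worst ratio $\mathrm{Val}/\mathrm{Opt}$ with scalar blocks and circulant $T$ thus lies between $N^{1/3}/2$ and $1+N^{1/3}$. The lower bound concerns the value certified by this SDP. It does not bound $\Gamma(\hat G)/\mathrm{Opt}$ from below or exclude better algorithms.

### 5.2. The exact problem is NP-hard

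For a positive semidefinite $d\times d$ matrix $Q$, let

$$v(Q)=\max\{z^*Qz:\ z\in\mathbb C^d,\ |z_a|=1\text{ for all }a\}.$$

Briët, Regev, and Saket [6] proved that approximating $v(Q)$ within any constant factor greater than $\pi/4$ is NP-hard.

**Theorem 5.2.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm computes Opt to relative error $\delta$ in time polynomial in the input length and $1/\delta$. This holds even when $m=n=1$, $H=T=I$, and the noise is white.*

*Proof.* Normalize $\operatorname{Tr}Q=1$. Averaging over independent phases shows that $v(Q)\ge1$.

Take $N=4d^3$ and unit radii at $k_a=a+2da^2$, $0\le a<d$. The differences $k_a-k_{a'}$, $a\neq a'$, lie in $(-N/2,N/2)$ and are nonzero and distinct. Indeed, the residue of such a difference modulo $2d$ determines $a-a'$, and the difference itself then determines $a+a'$.

There is therefore a Hermitian circulant matrix $\Sigma$ with $\Sigma_{k_a,k_{a'}}=Q_{aa'}$ for $a\ne a'$ and all remaining cyclic diagonals zero. It satisfies $\|\Sigma\|_2\le\sum_{a\ne a'}|Q_{aa'}|\le d$. Put

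$$\eta=\frac1{100d^3},\qquad B_0=e_0^*(I+\eta\Sigma),\qquad B_1=(0\ \ I_{N-1}).$$

Circulant matrices commute, so $\|B_0\Delta\|_2=\|(I+\eta\Sigma)\Delta^*e_0\|$. The vector $\xi=\Delta^*e_0$ ranges over all vectors supported on $K$ with entries of modulus at most one. By convexity, the maximum is attained when its restriction $z$ to $K$ has unimodular entries. For such a vector,

$$\|(I+\eta\Sigma)\xi\|^2=d+2\eta(z^*Qz-1)+\eta^2\|\Sigma\xi\|^2,\qquad\|\Sigma\xi\|^2\le d^3.$$

It follows that

$$v(Q)\le1+\frac{\mu(B_0)^2-d}{2\eta}\le v(Q)+\frac1{200}.$$

Apply Lemma 5.1, with $\varepsilon$ and $\delta$ sufficiently small inverse polynomials in $d$. The resulting instance has polynomial length. Its value to relative error $\delta$ determines $v(Q)$ to within one percent, which is NP-hard. ∎

*Remark 5.1.* Some dependence on the block size in (3.6) is to be expected. If $K=\{0\}$ and $\rho_0=1$, then $\mu(B_0)$ is the injective norm of $B_0$ viewed as a three-way tensor. Under the exponential time hypothesis, that norm has no polynomial-time constant-factor approximation [8]. We do not claim that our powers of $\nu$, or the constant $3$ for scalar bands, are optimal.

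## 6. An image deblurring example

Consider a real image on an $N_1\times N_2$ periodic grid that contains the field of view. Let $H$ select the recorded pixels, so that both the image boundary and dead pixels are modeled exactly. The nominal blur $A$ may vary across the image, and $C$ may be any positive definite covariance. Let $T$ be two-level circulant, for example the identity plus a periodic smoothness penalty.

Suppose that the error in the blur is a convolution with a $b_1\times b_2$ kernel whose entries range independently over $[-r,r]$. Then

$$m=n=1,\qquad s=b_1b_2,\qquad D\le(2b_1-1)(2b_2-1),$$

so $\kappa<4$. By Remark 3.1 and the proof of Theorem 4.2,

$$\Gamma(\hat G)\le(1+\pi^2)\,\mathrm{Opt}.$$

This factor is independent of the image size, the kernel size, the pattern of missing pixels, and the noise covariance. Theorem 2.1 does not apply to this model, and the general matrix cube bounds give a factor of order $b_1b_2$.

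The guarantee is theoretical, and we report no numerical experiments. Although (3.3)–(3.5) has polynomial size, it is larger than the SDP of [1], and full-size images would require a specialized solver.
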